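# A One-Third Law for Spying in Divide and Choose

Claude

*Autonomous unpublished manuscript*

## Abstract

In divide and choose, a cutter who knows the chooser's valuation can take more than half of the cake. Delgosha and Gohari asked how this advantage grows with the number of bits she spies, and expressed it as an optimization problem for each prior. We prove a law that holds uniformly over priors.

Two players have additive valuations $A,B$ over $m$ divisible items, drawn from a known prior of finite support. If the prior is symmetric in the players, then a spying rate of $O(\epsilon^{-8})(1+I(A;B))$, whatever the value of $m$, gives the cutter a fraction $(1-\epsilon)/3$ of her expected full-information advantage over one half. For an arbitrary prior, the same holds on average over the two choices of cutter. The constant and the order of the rate, for fixed small $\epsilon$, are optimal. Over symmetric priors with $I(A;B)\le J\le m$, the worst-case fraction at rate $R$ tends to $0$ when $R\ll 1+J$, to $1/3$ when $1+J\ll R\ll m$, and to $1$ when $R\gg m$. For i.i.d. valuations, we also show that one sample from the prior and $k$ truthfully answered questions of the form "which piece would you take?" give a fraction $(1-2^{-k})/3$.

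## 1 Introduction

Two heirs dividing an estate may have to deal with thousands of items. A full description of what either of them wants is long, and one might expect a short message about it to leave the other with a vanishing part of the benefit of knowing it all. We show that, for players in symmetric positions, this is false. The amount of information needed for a fixed part of that benefit is governed by the dependence between the valuations, and not by the size of the estate.

### 1.1 Fair division

In *divide and choose*, Alice splits a resource into two pieces and Bob takes the one he prefers [2]. A division is *proportional* if each player gets at least half of the resource by their own valuation. Alice can ensure this by halving every item, but then neither player gains anything from the difference in their tastes. If she knows Bob's valuation, she can offer him a piece that he barely prefers and keep the rest. We call what she gets beyond one half her *advantage*.

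Tucker-Foltz and Zeckhauser [3] study optimal cuts when Alice has only a prior. Brânzei et al. [4] and Brânzei and Phillips [5] study a cutter who learns from repeated play. The latter show that, with unrestricted pieces, a deterministic cutter can approach her full-information value only very slowly in the worst case. Brânzei and Nisan [6] study the communication needed to find approximately fair divisions.

### 1.2 Motivation: what is a spied bit worth?

Delgosha and Gohari [1] proposed measuring partial knowledge in fair division by a rate. A spy observes Bob's valuation and sends Alice $R$ bits per cake. Their Theorem 2 characterizes the achievable gains through an auxiliary random variable, and they evaluate it on examples with two items.

This characterization does not say how large $R$ must be before Alice obtains a substantial part of her full-information advantage. There are three obstacles to a general answer. Quantizing Bob's valuation costs a number of bits linear in the number of items. The advantage may be tiny, or may come from rare valuations, so additive approximations are of no use. Finally, Alice's gain is discontinuous: if she misjudges Bob slightly, he takes the piece she meant for herself.

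### 1.3 Our contributions

**The one-third law.** At a rate proportional to $1+I(A;B)$, the cutter obtains nearly one third of the full-information advantage (Theorem 1). This holds for either cutter under a symmetric prior, and on average over the two cutters under any prior. We know of no earlier guarantee of this kind that is independent of the number of items.

**Optimality.** In the worst case, any fixed fraction above one third needs a rate linear in the number of items, even for i.i.d. valuations. Any fixed positive fraction needs a rate of order $1+I(A;B)$ (Theorem 3). With Theorem 4, this determines the worst-case fraction in all three regimes between and beyond these thresholds (Corollary 1).

**Other forms of spying.** A spy who sees both valuations can be replaced, with a small loss, by one who sees only Bob's, at a cost that does not depend on the number of items (Theorem 2). For i.i.d. valuations we give an explicit scheme that uses a few simple questions (Theorem 5).

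Two ideas in the proof come from elsewhere. Sending samples of the receiver's input at a cost of $I(A;B)$ each is a device of Jain and Zhang [9], whose bound also contains a VC dimension. Refining a message until a bounded potential stops growing is the method of weak regularity [10]. We avoid any dependence on dimension by using a Hellinger-type potential and treating separately the items on which the posterior is far from the prior.

### 1.4 Notation and organization of the paper

Information is measured in bits. We write $\|z\|=\sum_j|z_j|$ and $\|z\|_T=\sum_{j\in T}|z_j|$, and $z^+,z^-$ for positive and negative parts. The constant $C$ and all constants in $O(\cdot)$ are absolute. Messages take finitely many values. We use the bound $H(i)\le 1+\mathbb E i$ for a random nonnegative integer $i$, which follows by comparison with the distribution $2^{-i-1}$.

Section 2 gives the model and the results. Sections 3, 4 and 5 contain the proofs.

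## 2 Divide and Choose

There are $m$ divisible items. A *valuation* is a probability vector in $\mathbb R^m$. The valuations $A$ of Alice and $B$ of Bob have a known joint distribution of finite support, the *prior*. We assume $\Pr(A\ne B)>0$. The prior is *symmetric* if $(A,B)$ and $(B,A)$ have the same law.

**Definition 1.** A *cut* is a vector $x\in[-1,1]^m$. Its pieces contain the fractions $(\mathbf 1+x)/2$ and $(\mathbf 1-x)/2$ of the items. The chooser takes the piece he values more, with ties broken by a fixed rule common to both players. A player's *advantage* is twice the value of his or her piece, minus one.

When Alice cuts, her advantage is therefore $\zeta A\cdot x$, where the sign $\zeta$ satisfies $\zeta B\cdot x\le0$. Bob's advantage is $|B\cdot x|$. Put
$$s(a,b)=\max\{a\cdot x:\ x\in[-1,1]^m,\ b\cdot x\le0\},$$
$$S_A=\mathbb E\,s(A,B),\qquad S_B=\mathbb E\,s(B,A).$$
Then $S_A$ and $S_B$ are the suprema of the expected advantages of Alice and Bob as fully informed cutters.

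**Definition 2.** Let $F_A(R)$ be the supremum of Alice's expected advantage over cuts $x(A,M)$ and messages $M$ such that
$$A\to B\to M\ \text{ is a Markov chain},\qquad I(B;M|A)\le R.$$
Let $F_A^+(R)$ be the same supremum without the Markov condition. Define $F_B(R)$ by exchanging the players. For symmetric priors we drop the subscripts.

By [1, Theorem 2], the constraints defining $F_A$ describe spying at $R$ bits per cake over many independent cakes. Thus $(1+F_A(R))/2$ is the selfish gain studied there, with all cuts allowed. The quantity $F_A^+$ also covers spies who know Alice's valuation or interact with her. Clearly $F_A\le F_A^+\le S_A$. All these quantities are measured from the proportional share, so they include whatever Alice could obtain without spying.

### 2.1 Spying: low rates

**Theorem 1.** *For every $m$, every prior, every $\epsilon\in(0,1)$ and every $R\ge C\epsilon^{-8}(1+I(A;B))$,*
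$$F_A(R)+2F_B(R)\ge(1-\epsilon)S_A,\tag{1}$$
*and likewise with the players exchanged. Consequently,*
$$F_A(R)+F_B(R)\ge\frac{1-\epsilon}{3}\,(S_A+S_B),$$
*and $F(R)\ge\frac{1-\epsilon}{3}S$ for symmetric priors.*

*These bounds are achieved by strategies in which the cutter gets less than half with probability at most $\epsilon$, and the chooser's expected advantage is at most $\epsilon\min(S_A,S_B)$.*

The proof is in Section 3.3.

*Remark 1.* Our messages satisfy the stronger bound $I(B;M)\le R$. With shared randomness, a channel with mutual information at most $R$ can be simulated exactly by a prefix-free message of expected length at most $R+\log(R+1)+5$ [11]. So the theorem also applies to a single cake.

*Remark 2.* The largest possible sum of the two advantages is $\|A-B\|$, whose mean is at most $S_A+S_B$ by Lemma 1 below. If a fair coin selects the cutter, our strategies therefore realize a fraction $(1-\epsilon)/6$ of the first-best gain over equal division. Constant-fraction guarantees are known for trade with money and independent types [7, 8]. There the obstacle is incentives, whereas here it is the rate, and the results are not comparable.

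The same construction compares the two kinds of spy on each individual prior.

**Theorem 2.** *For every prior, $R\ge0$ and $\epsilon\in(0,1)$,*
$$F_A\big(C\epsilon^{-6}(1+I(A;B)+R)\big)\ge F_A^+(R)-\epsilon S_A.$$

The proof is in Section 3.4.

### 2.2 Spying: the two thresholds

The following bounds hold even for the stronger spy.

**Theorem 3.**

*(a) For every $m\ge2$ and $R\ge0$, there is a prior on $m$ items with $A,B$ i.i.d. and*
$$F^+(R)\le\Big(\frac13+C\Big(\frac{R+1}{m}\Big)^{1/4}\Big)S.$$

*(b) For all integers $n\ge1$ and $\ell\ge2$, there is a symmetric prior on $2n$ items with $I(A;B)\le n\log\ell$ such that, for all $R$,*
$$F^+(R)\le\Big(\frac4\ell+6\sqrt{\frac{R+1}{n}}\Big)S.$$

*(c) There is a prior on two items with $A,B$ i.i.d. and $F^+(R)\le3\sqrt R\,S$ for all $R$.*

A rate linear in $m$ removes the barrier in (a), by a standard covering argument.

**Theorem 4.** *For every prior and $\epsilon\in(0,1)$, if $R\ge3+m\log(1+144/\epsilon)$ then $F_A(R)\ge(1-\epsilon)S_A$.*

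Let $\rho(R,m,J)$ be the infimum of $F(R)/S$ over symmetric priors on $m$ items with $I(A;B)\le J$.

**Corollary 1.** *Along any sequence of parameters with $m\ge2$ and $0\le J\le m$,*
$$\rho(R,m,J)\longrightarrow\begin{cases}0&\text{if } R/(1+J)\to0,\\ 1/3&\text{if } R/(1+J)\to\infty\text{ and }R/m\to0,\\ 1&\text{if } R/m\to\infty.\end{cases}$$

These three statements are proved in Section 4. We do not determine the shape of the two transitions, and we have not optimized the powers of $\epsilon$.

### 2.3 Spying with simple questions

The message in Theorem 1 comes from an existence argument that uses the whole prior. For i.i.d. valuations, a simple scheme suffices if Alice can direct the spy. A *choice question* names a cut, and its answer is the piece that Bob would take.

**Theorem 5.** *Let $A,B$ be i.i.d. With one further independent sample from their common law and $k$ adaptive choice questions, Alice can obtain expected advantage at least*
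$$\frac{1-2^{-k}}{3}\,S.$$
*She needs no other knowledge of the prior and never gets less than half.*

So one question gives $1/6$ and two give $1/4$, while by Theorem 3(a) no $o(m)$ questions can guarantee more than $1/3+o(1)$. The use of a single sample is in the spirit of [12]. The proof is in Section 5.

## 3 Proofs for Spying at Low Rates

From now on, $W=\mathbb E\|A-B\|>0$ and $I_0=I(A;B)$.

### 3.1 Some lemmas

For a cut $x$ and a real number $p$, define the *shifted cut*
$$x^{[p]}=\frac{x-p\mathbf 1}{1+|p|}.$$
For any valuation $a$ we have $a\cdot x^{[p]}=(a\cdot x-p)/(1+|p|)$. This is nonincreasing in $p$, because $|a\cdot x|\le1$.

**Lemma 1.** *For all valuations $a,b,v$:*

1. *$s(a,b)=\min_{\lambda\ge0}\|a-\lambda b\|$, and every minimizer has $|\lambda-1|\le s(a,b)\le1$;*
2. *$\frac12\|a-b\|\le s(a,b)\le\|a-b\|$, and so $W\le2\min(S_A,S_B)$;*
3. *$s(a,b)\le s(a,v)+2s(b,v)$.*

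*Proof.* The formula in part 1 is linear programming duality. The coordinates of $a-\lambda b$ sum to $1-\lambda$, which gives the bound on $\lambda$. Part 2 follows by taking $\lambda=1$, and from $\|a-b\|\le\|a-\lambda b\|+|\lambda-1|$.

For part 3, let $x$ attain $s=s(a,b)$ and put $p=v\cdot x$. If $p\le0$, then $s(a,v)\ge s$. Otherwise $v\cdot x^{[p]}=0$, and the cuts $\pm x^{[p]}$ give
$$s(a,v)+2s(b,v)\ge\frac{s-p}{1+p}+\frac{2p}{1+p}\ge s.\qquad\square$$

Part 3 suggests the constant $1/3$. For general priors we need a version in which each player is compared with the mean of the other.

**Lemma 2.** *Let $A,B$ be independent random valuations with means $\bar a,\bar b$. For all constants $\lambda\ge0$ and $\kappa\ge1/2$,*
$$\mathbb E\|A-\lambda B\|\le\mathbb E\|A-\lambda\bar b\|+2\,\mathbb E\|B-\kappa\bar a\|.$$

*Proof.* Let $D_j=\mathbb E(1-B_j/\bar b_j)^+$, with $D_j=0$ if $\bar b_j=0$. When $\bar b_j>0$,
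$$\min(A_j,\lambda B_j)\ge\min(A_j,\lambda\bar b_j)\min(1,B_j/\bar b_j)\ge\min(A_j,\lambda\bar b_j)-A_j(1-B_j/\bar b_j)^+.$$
The identity $|\alpha-\beta|=\alpha+\beta-2\min(\alpha,\beta)$ and independence now give
$$\mathbb E\|A-\lambda B\|\le\mathbb E\|A-\lambda\bar b\|+2\sum_j\bar a_jD_j.$$
Since $\sum_j(\bar a_j-\bar b_j)=0$, it is enough to prove
$$\bar a_jD_j\le\mathbb E|B_j-\kappa\bar a_j|+(1-\kappa)(\bar a_j-\bar b_j).$$
This is clear if $\bar b_j=0$. Otherwise put $Z=B_j/\bar b_j$, $c=\bar a_j/\bar b_j$, $t=\kappa c$ and $D=D_j$. Then $\mathbb EZ=1$ and $\mathbb E|Z-1|=2D$, and we must show
$$\mathbb E|Z-t|+(1-\kappa)(c-1)\ge cD.\tag{2}$$

**Case I: $t\le1$.** Here $c\le2$. Both $2D-(1-t)$ and $1-t$ are lower bounds on $\mathbb E|Z-t|$. Averaging them with weights $c/2$ and $1-c/2$ gives $cD+(1-c)(1-t)$. So the left side of (2) is at least $cD+\kappa(1-c)^2$.

**Case II: $t>1$.** We have
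$$\mathbb E|Z-t|=2\mathbb E(t-Z)^+-(t-1)\ge2tD-(t-1),$$
and also $\mathbb E|Z-t|\ge t-1$. Averaging with weights $1/(2\kappa)$ and $1-1/(2\kappa)$ gives $cD+(1-1/\kappa)(t-1)$. So the left side of (2) is at least $cD+(1-\kappa)^2/\kappa$. $\square$

### 3.2 A stable message

For a random variable $Y$, write $B_Y=\mathbb E[B|Y]$, and similarly for other random vectors. We construct a message after which Alice can treat her posterior mean as Bob's true valuation, and after which a limited amount of further information is almost useless to her.

**Proposition 1.** *Let $\epsilon\in(0,1)$ and $R'\ge1$. There are*

- *a message $M$ with $A\to B\to M$ and $I(B;M)=O(\epsilon^{-6})(I_0+R')$,*
- *a cut depending on $(A,M)$, whose expected advantage we call $g_A$, and*
- *a function $\lambda=\lambda(A,M)\in[0,2]$ with $\mathbb E|\lambda-1|\le W$,*

*with the following property. Call a finite-valued random variable $Y$ **admissible** if it determines $M$ and $I(B;Y|A,M)\le R'$. Then every admissible $Y$ satisfies*
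$$\mathbb E\|A-\lambda B_Y\|\le g_A+O(\epsilon W).\tag{3}$$
*Moreover, Alice's advantage is negative with probability $O(\epsilon)$, and Bob's expected advantage is $O(\epsilon W)$.*

*Proof.* Set
$$n=\lceil\epsilon^{-2}\rceil,\qquad K=n/\epsilon,\qquad\eta=\frac{\epsilon^4}{40\sqrt K}.$$

**Step 1: the initial message.** The spy draws $U,A^{(1)},\dots,A^{(n)}$ independently from the law of $A$ given $B$. He sets $r=2^iW$, where $i\ge0$ is the least integer for which
$$r\ge\|B-U\|+\mathbb E\big[\|A-B\|\,\big|\,B\big].$$
The right side has mean $2W$, so $\mathbb Er\le5W$ and $H(i)\le1+\log5<4$. Hence $M_0=(U,A^{(1)},\dots,A^{(n)},r)$ has $I(B;M_0)\le(n+1)I_0+4$.

Define
$$h_j=\max_{t\le n}|A^{(t)}_j-U_j|,\qquad\Gamma=\{j:\ |A_j-U_j|>h_j\}.$$
Then $\mathbb E\|h\|\le2nW$. Given $(B,U)$, the vectors $A,A^{(1)},\dots,A^{(n)}$ are i.i.d., so $\Pr(j\in\Gamma|B,U)\le1/(n+1)$. Therefore
$$\mathbb E\|B-U\|_\Gamma\le\epsilon^2W.\tag{4}$$
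By Jensen's inequality, (4) also holds with $B_Y$ in place of $B$ whenever $Y$ determines $(A,M_0)$.

**Step 2: refinement.** Let
$$P=\frac1r\big((B-U)^+,(B-U)^-\big)\in\mathbb R_+^{2m},\qquad\pi=\mathbb E[P|M_0].$$
Note that $\|P\|\le1$. For $Y$ determining $M_0$, put $\nu_Y=\|B_Y-U\|$ and
$$\Phi(Y)=\mathbb E\Big[\frac{\nu_Y^2}{r}\Big]-\mathbb E\Big[r\sum_{\omega=1}^{2m}\sqrt{\pi_\omega P_{Y,\omega}}\Big].$$
Both expectations lie in $[0,5W]$. By Jensen's inequality, refining $Y$ cannot decrease the first or increase the second.

Start with $M=M_0$. Suppose some $Y$, admissible for the current $M$, has $\Phi(Y)>\Phi(M)+\eta W$. The spy then draws $Y'$ from the law of $Y$ given $(B,M)$, with fresh randomness, and replaces $M$ by $Y'$. This preserves $A\to B\to M$. The triples $(B,M,Y')$ and $(B,M,Y)$ have the same law. So $Y'$ determines the old message, $\Phi(Y')=\Phi(Y)$, and the added information is
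$$I(B;Y|M)\le I(B;A|M)+I(B;Y|A,M)\le I_0+R'.$$
The process stops within $10/\eta=O(\epsilon^{-6})$ rounds, which gives the stated bound on $I(B;M)$.

Fix the final $M$. Let $y\in\{-1,1\}^m$ be a sign vector of $B_M-U$, so that $(B_M-U)\cdot y=\nu_M$. Let $T$ be the set of items $j$ such that $P_{M,\omega}>K\pi_\omega$ for at least one of the two coordinates $\omega$ belonging to $j$. Markov's inequality gives $\Pr(j\in T|M_0)\le2/K$. Since $h$, $r$ and $U$ are functions of $M_0$,
$$\mathbb E\|h\|_T\le4\epsilon W,\qquad\mathbb E\big[r\|U\|_T\big]\le10\epsilon W.\tag{5}$$

We claim that every admissible $Y$ satisfies
$$\mathbb E\|B_Y-B_M\|_{T^c}\le\epsilon^2W,\qquad\mathbb E|(B_Y-B_M)\cdot y|\le\epsilon^2W,\qquad\mathbb E|\nu_Y-\nu_M|\le\epsilon^2W.\tag{6}$$
Indeed, each of the two terms of $\Phi$ changes by at most $\eta W$ on passing from $M$ to $Y$.

Let $G$ be the set of coordinates belonging to items outside $T$. For $\omega\in G$, omitting the index $\omega$,
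$$\mathbb E\big[(\sqrt{P_Y}-\sqrt{P_M})^2\,\big|\,M\big]=2\sqrt{P_M}\big(\sqrt{P_M}-\mathbb E[\sqrt{P_Y}|M]\big)\le2\sqrt{K\pi}\big(\sqrt{P_M}-\mathbb E[\sqrt{P_Y}|M]\big).$$
The last expression is nonnegative for every coordinate. Summing gives
$$\mathbb E\Big[r\sum_{G}(\sqrt{P_Y}-\sqrt{P_M})^2\Big]\le2\sqrt K\,\eta W.$$
Also $\sum_\omega(\sqrt{P_Y}+\sqrt{P_M})^2\le4$. By Cauchy–Schwarz,
$$\mathbb E\|B_Y-B_M\|_{T^c}\le\mathbb E\Big[r\sum_G|P_Y-P_M|\Big]\le\sqrt{20W\cdot2\sqrt K\eta W}=\epsilon^2W.$$

For the other two bounds, let $z$ be either $(B_Y-U)\cdot y$ or $\nu_Y$. In both cases $z^2\le\nu_Y^2$ and $\mathbb E[z|M]\ge\nu_M$. Hence
$$\mathbb E\frac{(z-\nu_M)^2}{r}\le\mathbb E\frac{\nu_Y^2-\nu_M^2}{r}\le\eta W,$$
and $\mathbb E|z-\nu_M|\le\sqrt{5\eta}\,W\le\epsilon^2W$. This proves (6).

**Step 3: Alice's cut.** The pair $(A,M)$ is admissible. Let $v=\mathbb E[B|A,M]$ and $\sigma=s(A,v)$. Choose a cut $x^*$ attaining $\sigma$ and a multiplier $\lambda$ with $\|A-\lambda v\|=\sigma$. Lemma 1 gives $\lambda\in[0,2]$ and
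$$|\lambda-1|\le\sigma\le\mathbb E\big[\|A-B\|\,\big|\,A,M\big].$$
Thus $\mathbb E|\lambda-1|\le\mathbb E\sigma\le W$. By the Markov condition, the definition of $r$ and (5),
$$\mathbb E\big[\sigma\|U\|_T\big]\le\mathbb E\big[\|A-B\|\,\|U\|_T\big]\le\mathbb E\big[r\|U\|_T\big]\le10\epsilon W.\tag{7}$$

Let $x$ equal $-y$ on $T\setminus\Gamma$ and $x^*$ elsewhere. We first show that Alice can predict $B\cdot x$. Put $\varphi=(B-v)\cdot x$ and let $\xi\in\{-1,1\}$ be its sign. Then $Y=(A,M,\xi)$ is admissible, since $R'\ge1$. The vector $x+y$ vanishes on $T\setminus\Gamma$ and has entries bounded by $2$. Applying (4) and (6) to both $Y$ and $(A,M)$,
$$\begin{aligned}\mathbb E|\varphi|&=\mathbb E\big[\xi\,(B_Y-v)\cdot x\big]\\&\le\mathbb E|(B_Y-v)\cdot y|+2\mathbb E\|B_Y-v\|_{T^c}+2\mathbb E\|B_Y-v\|_\Gamma\le10\epsilon^2W.\end{aligned}\tag{8}$$

Next we show that the modification costs little. Put $\Delta=x-x^*$ and
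$$d=\sum_j\big(|v_j-U_j|-(v_j-U_j)y_j\big).$$
Every summand is nonnegative, and $\mathbb Ed\le2\epsilon^2W$ by (6). Since $\Delta$ is supported on $T\setminus\Gamma$,
$$v\cdot x\le U\cdot\Delta+d,\qquad A\cdot x\ge\sigma+U\cdot\Delta-2\|h\|_T,\qquad|U\cdot\Delta|\le2\|U\|_T.$$
Set $\tau=\epsilon(\sigma+W)$, $p=v\cdot x+\tau$ and $p_0=U\cdot\Delta+d+\tau$. As $p\le p_0$ and $\sigma\le1$,
$$A\cdot x^{[p]}\ge\frac{\sigma-2\|h\|_T-d-\tau}{1+|p_0|}\ge\sigma-e,\qquad e:=2\big(\sigma\|U\|_T+\|h\|_T+d+\tau\big).$$
By (5) and (7), $\mathbb Ee=O(\epsilon W)$.

Alice uses the cut $0$ if $\sigma\le e$. Otherwise she uses $c\,x^{[p]}$, where $c\in(0,1]$ is chosen so that $A\cdot c\,x^{[p]}=\sigma-e$. Since
$$B\cdot x^{[p]}=\frac{\varphi-\tau}{1+|p|},$$
her advantage is $(\sigma-e)^+$ when $\varphi<\tau$. Otherwise it falls short of this by at most $2\sigma$. By (8),
$$\mathbb E\big[\sigma\mathbb 1\{\varphi\ge\tau\}\big]\le\frac{\mathbb E|\varphi|}{\epsilon}\le10\epsilon W,\qquad\Pr(\varphi\ge\tau)\le10\epsilon.$$
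This bounds the probability of a negative advantage, and shows that
$$g_A\ge\mathbb E\sigma-O(\epsilon W).\tag{9}$$
Bob's advantage is at most $|\varphi|+\tau$, which has mean $O(\epsilon W)$.

**Step 4: comparison with any admissible $Y$.** Outside $T$,
$$\|A-\lambda B_Y\|_{T^c}\le\|A-\lambda v\|_{T^c}+2\|B_Y-v\|_{T^c}.$$
On $T$, use $A-\lambda w=(A-U)-\lambda(w-U)+(1-\lambda)U$. With $w=B_Y$ this gives
$$\|A-\lambda B_Y\|_T\le\|A-U\|_T+\lambda\|B_Y-U\|_T+\sigma\|U\|_T.$$
With $w=v$, apply $|\alpha-\beta|\ge|\alpha|+|\beta|-2\min(|\alpha|,|\beta|)$ to $\alpha=A_j-U_j$ and $\beta=\lambda(v_j-U_j)$. The minimum is at most $h_j$ outside $\Gamma$, and at most $2|v_j-U_j|$ on $\Gamma$. Hence
$$\|A-\lambda v\|_T\ge\|A-U\|_T+\lambda\|v-U\|_T-\sigma\|U\|_T-2\|h\|_T-4\|v-U\|_\Gamma.$$
Finally,
$$\big|\,\|B_Y-U\|_T-\|v-U\|_T\big|\le|\nu_Y-\nu_{(A,M)}|+\|B_Y-v\|_{T^c}.$$
By (4)–(7), all error terms in these four inequalities have mean $O(\epsilon W)$. So $\mathbb E\|A-\lambda B_Y\|\le\mathbb E\sigma+O(\epsilon W)$, and (9) yields (3). $\square$

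### 3.3 Proof of Theorem 1

Let $n=\lceil\epsilon^{-2}\rceil$ and $R'=2+1/\epsilon+nI_0$. Proposition 1 gives $M,g_A,\lambda$. With the players exchanged, it gives $N,g_B,\kappa$. Place these on one probability space so that $N\to A\to B\to M$. Both rates are $O(\epsilon^{-8})(1+I_0)$. We compare the two strategies through a random variable $L$ that is used only in the analysis.

**Construction of $L$.** Round $\lambda$ and $\kappa$ toward $1$, to points $\hat\lambda$ and $\hat\kappa$ of the grid $1+\epsilon W\mathbb Z$. Each grid index has mean absolute value at most $1/\epsilon$, so $H(\hat\lambda),H(\hat\kappa)\le2+1/\epsilon$.

Put $L_0=(M,N,\hat\lambda,\hat\kappa)$. Each component is generated from one valuation and the earlier components. Conditioning on such a variable cannot increase the mutual information of $A$ and $B$, by the chain rule. Hence $I(A;B|L_0)\le I_0$.

Draw fresh independent samples $V^{(1)},\dots,V^{(n)}$ from the law of $A$ given $(B,L_0)$, and let $L=(L_0,V^{(1)},\dots,V^{(n)})$. The chain rule gives
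$$I(B;L|A,M)\le H(\hat\kappa)+nI(A;B|L_0)\le R',\qquad I(A;L|B,N)\le H(\hat\lambda)\le R'.$$
So $L$ is admissible for both players. Rounding changes each norm in (3) by at most $\epsilon W$, and therefore
$$\mathbb E\|A-\hat\lambda B_L\|\le g_A+O(\epsilon W),\qquad\mathbb E\|B-\hat\kappa A_L\|\le g_B+O(\epsilon W).\tag{10}$$

**Removing the dependence.** Draw $\tilde B$ from the law of $B$ given $L$, with fresh randomness. Let $\mathcal E=\{\hat\kappa\ge1/2\}$, an event determined by $L$. We claim that
$$\mathbb E\big[\mathbb 1_{\mathcal E}\big(\|A-\hat\lambda B\|-\|A-\hat\lambda\tilde B\|\big)\big]\le4\epsilon W.\tag{11}$$

For an item $j$ and a level $t\ge0$, put
$$\alpha=\mathbb 1\{A_j>t\},\qquad\beta=\mathbb 1\{\hat\lambda B_j>t\},\qquad\tilde\beta=\mathbb 1\{\hat\lambda\tilde B_j>t\},$$
and write $\int$ for $\sum_j\int_0^\infty dt$. We have $\|A-\hat\lambda B\|=\int(\alpha+\beta-2\alpha\beta)$ and $\int\beta=\int\tilde\beta=\hat\lambda$. So the difference of norms in (11) equals $2\int\alpha(\tilde\beta-\beta)$.

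Let $q=\mathbb E[\alpha|B,L_0]$, and let $\hat q$ be the fraction of the samples with $V_j^{(i)}>t$. Then $\mathbb E[\alpha|B,L,\tilde B]=q$. Also $\hat q$ is a function of $L$, and $\mathbb E[\tilde\beta-\beta|L]=0$. The left side of (11) is thus
$$2\,\mathbb E\Big[\mathbb 1_{\mathcal E}\int(q-\hat q)(\tilde\beta-\beta)\Big]\le2\Big(\frac1n\,\mathbb E\int q(1-q)\Big)^{1/2}\Big(\mathbb E\big[\hat\lambda\|B-\tilde B\|\big]\Big)^{1/2},$$
by Cauchy–Schwarz and the variance of a binomial mean. Here
$$2\,\mathbb E\int q(1-q)=\mathbb E\|A-V^{(1)}\|\le2W,\qquad\mathbb E\|B-\tilde B\|\le2\,\mathbb E\|B-V^{(1)}\|=2W.$$
Since $\hat\lambda\le2$, the bound is at most $4W/\sqrt n$. This proves (11).

**Conclusion.** Given $L$, the valuations $A$ and $\tilde B$ are independent with means $A_L$ and $B_L$, and $\hat\lambda,\hat\kappa$ are constants. On $\mathcal E$, use $s(A,B)\le\|A-\hat\lambda B\|$, then (11), and then Lemma 2 conditionally on $L$. Outside $\mathcal E$, use
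$$s(A,B)\le1\le2(1-\hat\kappa)\le2\|B-\hat\kappa A_L\|.$$
Together with (10), this gives
$$S_A\le\mathbb E\|A-\hat\lambda B_L\|+2\,\mathbb E\|B-\hat\kappa A_L\|+4\epsilon W\le g_A+2g_B+O(\epsilon W).$$
Exchanging the players in the analysis gives $S_B\le g_B+2g_A+O(\epsilon W)$ for the same two strategies.

Now $W\le2\min(S_A,S_B)$. Replacing $\epsilon$ by a small constant multiple of itself proves (1), and the remaining assertions follow from Proposition 1. $\square$

### 3.4 Proof of Theorem 2

Take any message $M'$ with $I(B;M'|A)\le R$ and any cut $x(A,M')$. Let $\zeta$ be the sign resulting from Bob's choice. Apply Proposition 1 with $R'=R+1$, generating $M$ independently of $M'$ given $(A,B)$.

Then $I(B;M'|A,M)\le I(B,M;M'|A)\le R$, so $Y=(A,M,M',\zeta)$ is admissible. Since $\zeta B\cdot x\le0$, and $Y$ determines $A$, $\lambda$ and $\zeta x$,
$$\mathbb E[\zeta A\cdot x]\le\mathbb E[(A-\lambda B)\cdot\zeta x]=\mathbb E[(A-\lambda B_Y)\cdot\zeta x]\le\mathbb E\|A-\lambda B_Y\|\le g_A+O(\epsilon S_A).$$
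Take the supremum on the left and rescale $\epsilon$. $\square$

## 4 Proofs for the Two Thresholds

Under any tie rule, Alice's advantage satisfies
$$\zeta A\cdot x\le|(A-B)\cdot x|.\tag{12}$$
We also use the following form of a bound from [13, 14].

**Lemma 3.** *Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates, let $|f_j|\le1$, and for each fixed $x$ put $f(Z,x)=\sum_j\big(f_j(Z_j,x)-\mathbb Ef_j(Z_j,x)\big)$. Then every finite-valued $X$ satisfies*
$$\mathbb E|f(Z,X)|\le\sqrt{2n(I(Z;X)+1)}.$$

*Proof.* For fixed $x$ and $t>0$, Hoeffding's lemma gives $\mathbb E\exp(t|f(Z,x)|)\le2\exp(nt^2/2)$. The Donsker–Varadhan inequality then gives $t\,\mathbb E|f(Z,X)|\le(I(Z;X)+1)\ln2+nt^2/2$. Optimize over $t$. $\square$

### 4.1 Proof of Theorem 3

**Part (a).** We may assume $m\ge16(R+1)$, since otherwise the bound is trivial for large $C$. Let
$$\ell=\Big\lceil\Big(\frac m{R+1}\Big)^{1/4}\Big\rceil,\qquad n=\Big\lfloor\frac m\ell\Big\rfloor\ge\frac m{2\ell},\qquad p=\frac1\ell.$$
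Form $n$ blocks of $\ell$ items, and make any remaining items worthless. Let $u$ be uniform on the $n\ell$ items in the blocks. Select one item from each block, uniformly and independently, and let $w$ be uniform on the selected items. Each player independently has valuation $u$ with probability $1-p$, and otherwise has a *special* valuation $(u+w)/2$ with a fresh $w$.

Let $b$ be special. The cut equal to $-1$ on the selected items and $1$ elsewhere shows that $s(u,b)\ge1-2/\ell$. The cut equal to $1$ on the selected items and $-1/(\ell-1)$ elsewhere shows that $s(b,u)\ge1/2$. In fact $s(b,u)=1/2$, since $\|b-u/2\|=1/2$. Thus
$$S\ge p(1-p)\Big(\frac32-\frac2\ell\Big).$$

Now fix a strategy of rate $R$. Alice's advantage is at most $0$ if neither player is special, at most $1/2$ if only she is, and at most $1$ if both are.

Condition on the remaining event, that only Bob is special. Whether he is special is a function of $B$, so on this event the mutual information between $B$ and the message is at most $R/(p(1-p))\le2\ell R$. By (12) and Lemma 3, her conditional expected advantage is at most
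$$\frac12\,\mathbb E|(w-u)\cdot x|\le\frac12\sqrt{\frac{2(2\ell R+1)}n}\le\sqrt2\,\ell\sqrt{\frac{R+1}m}.$$
Therefore
$$F^+(R)\le p(1-p)\Big(\frac12+\frac2\ell+\sqrt2\,\ell\sqrt{\frac{R+1}m}\Big).$$
Dividing by the lower bound on $S$ proves (a).

**Part (b).** Group the items into $n$ pairs. A vector $\xi\in\{1,\dots,\ell\}^n$ defines the valuation that assigns $\xi_j/(n\ell)$ and $(\ell-\xi_j)/(n\ell)$ to the two items of pair $j$. Let Alice's vector $\xi$ be uniform. Obtain Bob's vector $\xi'$ by adding an independent uniform sign to each coordinate, cancelling any step that leaves $\{1,\dots,\ell\}$.

The transition matrix is symmetric, so the prior is symmetric, and $I(A;B)\le n\log\ell$. Each coordinate moves with probability $1-1/\ell$. Hence $S\ge W/2=(1-1/\ell)/\ell\ge1/(2\ell)$.

Given $A$, the differences $\xi_j-\xi_j'$ are independent and lie in $[-1,1]$. Their means vanish unless $\xi_j\in\{1,\ell\}$, in which case they are $\pm1/2$. So the absolute values of these means have expected sum $n/\ell$. Also
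$$(A-B)\cdot x=\frac2{n\ell}\sum_j(\xi_j-\xi'_j)\frac{x_{j,1}-x_{j,2}}2.$$
By (12), Lemma 3 conditionally on $A$, and concavity of the square root,
$$F^+(R)\le\frac2{n\ell}\Big(\frac n\ell+\sqrt{2n(R+1)}\Big).$$
This proves (b).

**Part (c).** Let $A,B$ be independent and uniform on $\{(1,0),(0,1)\}$, so that $S=1/2$. Alice's advantage is $-|A\cdot x|$ when $B=A$, and at most $|A\cdot x|$ otherwise. By Pinsker's inequality, its mean is at most
$$\mathbb E\big|2\Pr(B\ne A|A,M)-1\big|\le\sqrt{2R\ln2}\le3\sqrt R\,S.\qquad\square$$

*Remark 3.* In the construction of (a), let $A=u$ always and let $B$ always be special. Then $S_A\ge1-2/\ell$, $F_B(R)\le1/2$ and $F_A^+(R)\le\sqrt{(R+1)/(2n)}$. So the coefficient $2$ in (1) cannot be lowered. The example also shows that, without symmetry, a cutter fixed in advance has no positive guarantee at any rate independent of $m$.

### 4.2 Proof of Theorem 4

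Let $\delta=\epsilon W/12$. Fix a maximal $\delta$-separated set of valuations, and let $M$ be a point of it nearest to $B$. Then $\|B-M\|\le\delta$.

Let $i\ge0$ be the least integer with $\|A-B\|\le2^iW$. Then $\mathbb E2^i\le3$ and $H(i)<3$. Given $(A,i)$, the point $M$ lies within $2^{i+1}W$ of $A$. Comparing volumes, it has at most $(1+2^{i+2}W/\delta)^m$ possible values. By Jensen's inequality,
$$I(B;M|A)\le H(M|A)\le3+m\log(1+144/\epsilon).$$

Alice takes $x$ attaining $s(A,M)$ and uses $x^{[2\delta]}$. Since $B\cdot x\le\delta$, Bob leaves her the intended piece. Her advantage is at least $s(A,M)-4\delta$, which is at least $s(A,B)-6\delta$ by Lemma 1. Finally, $6\delta=\epsilon W/2\le\epsilon S_A$. $\square$

### 4.3 Proof of Corollary 1

The second limit follows from Theorems 1 and 3(a), and the third from Theorem 4.

For the first, it suffices to treat subsequences on which $J$ is bounded or tends to infinity. Worthless items may be added to any of our examples. If $J$ is bounded, then $R\to0$ and Theorem 3(c) applies. If $J\to\infty$, fix $\ell\ge2$ and apply Theorem 3(b) with $n=\lfloor J/(2\log\ell)\rfloor$. Then $2n\le m$, $n\log\ell\le J$ and $(R+1)/n\to0$. So $\limsup\rho\le4/\ell$ for every $\ell$. $\square$

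## 5 Proof for Simple Questions

*Proof of Theorem 5.* Let $A'$ be the extra sample. With probability $1/3$, Alice takes *role 1* and sets $(a_1,a_2)=(A,A')$. Otherwise she takes *role 2* and sets $(a_1,a_2)=(A',A)$. The triple $(a_1,a_2,B)$ is i.i.d. and independent of her role.

Let $x$, chosen as a function of $(a_1,a_2)$, attain $s=s(a_1,a_2)$. With $Q=2^k$, define for $0\le i\le Q$
$$t_i=\frac{is}{(1+s)Q},\qquad x^{(i)}=(1-t_i)x-t_i\mathbf 1.$$
These are cuts, and
$$a_1\cdot x^{(i)}=s\Big(1-\frac iQ\Big),\qquad-a_2\cdot x^{(i)}\ge t_i\ge\frac{is}{2Q}.$$

Call an index $0<i<Q$ *positive* if Bob, facing $x^{(i)}$, would leave the piece $(\mathbf 1+x^{(i)})/2$, and *negative* otherwise. Declare $0$ negative and $Q$ positive. Binary search with $k$ choice questions finds a negative index $i$ such that $i+1$ is positive. This index depends only on $(a_1,a_2,B)$.

In role 1, Alice uses $x^{(i+1)}$, or the cut $0$ if $i+1=Q$. Her advantage is $s(1-(i+1)/Q)$. In role 2, she uses $x^{(i)}$, or the cut $0$ if $i=0$. Her advantage is at least $is/(2Q)$. Both are nonnegative. Averaging over her role, she obtains at least
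$$\frac13\,s\Big(1-\frac{i+1}Q\Big)+\frac23\cdot\frac{is}{2Q}=\frac s3\Big(1-\frac1Q\Big).$$
Since $\mathbb Es=S$, the theorem follows. $\square$

## References

[1] P. Delgosha and A. Gohari, "Information theoretic cutting of a cake," arXiv:1205.4144, 2012.

[2] S. J. Brams and A. D. Taylor, *Fair Division: From Cake-Cutting to Dispute Resolution*, Cambridge University Press, 1996.

[3] J. Tucker-Foltz and R. Zeckhauser, "Playing divide-and-choose given uncertain preferences," *Management Science*, doi:10.1287/mnsc.2023.00350.

[4] S. Brânzei, M. Hajiaghayi, R. Phillips, S. Shin and K. Wang, "Dueling over dessert, mastering the art of repeated cake cutting," arXiv:2402.08547, 2024.

[5] S. Brânzei and R. Phillips, "Dueling over multiple pieces of dessert," arXiv:2602.11486, 2026.

[6] S. Brânzei and N. Nisan, "Communication complexity of cake cutting," arXiv:1709.09876, 2017.

[7] Y. Deng, J. Mao, B. Sivan and K. Wang, "Approximately efficient bilateral trade," *STOC*, 2022.

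[8] D. Bergemann, Y. Cai, K. Wang, J. Wu and R. Xu, "Second-best trade is half efficient in multidimensional markets," arXiv:2611.14489, 2026.

[9] R. Jain and S. Zhang, "New bounds on classical and quantum one-way communication complexity," arXiv:0802.4101, 2008.

[10] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Transactions on Information Theory*, vol. 64, 2018.

[12] P. Dhangwatnotai, T. Roughgarden and Q. Yan, "Revenue maximization with a single sample," *Games and Economic Behavior*, vol. 91, 2015.

[13] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[14] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.
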